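# How far from convex can the cost be in free material design?

Claude

*Autonomous unpublished manuscript*

**Summary** We consider continuous non-decreasing costs $\phi$ of a conductivity matrix $\alpha I\le A\le\beta I$ whose integral is lower semi-continuous for H-convergence. Such a cost is convex up to a dilation: its convex envelope satisfies $\phi(B)\le\phi^{**}(A)\le\phi(A)$ whenever $B\le cA$. For isotropic costs we compute the best $c$ in every dimension $n\ge2$ and at every contrast. Without isotropy we compute it for $n=2$, and for $n\ge 3$ we enclose it between two bounds which both decrease to $1-1/n$ as the contrast grows. In the plane it tends to zero. The main tool is a sharp converse of the Wiener bounds, valid for any finite number of anisotropic phases with fixed orientations.

**Key words** H-convergence, free material design, convex envelope, laminates, Wiener bounds

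## 1. Introduction

This paper is concerned with the price

$$\Phi(A)=\int_\Omega\phi(A(x))\,dx \tag{1}$$

of a structure occupying a bounded open set $\Omega\subset\mathbb R^n$, $n\ge2$, whose conductivity satisfies $\alpha I\le A(x)\le\beta I$. Barbarosie and Lopes [1] argued that $\Phi$ should be lower semi-continuous for the H-topology. They showed that, for continuous non-decreasing $\phi$, convexity is sufficient, and that it is also necessary if $\phi$ depends only on the trace.

Convexity is not necessary in general (see Section 6). We ask by how much it can fail. For continuous, non-decreasing, H-lower semi-continuous costs, we look for the largest $c\le1$ such that

$$B\le cA\ \Longrightarrow\ \phi(B)\le\phi^{**}(A), \tag{2}$$

where $\phi^{**}$ is the convex envelope and $A,B$ lie between $\alpha I$ and $\beta I$. The value $c=1$ means convexity. With $r=\alpha/\beta$, put

$$c_2=\frac{2\sqrt r}{1+r},\qquad c_n=\left(\frac{\sqrt r+\sqrt{n(n-1+r)}}{n+r}\right)^2\quad(n\ge3), \tag{3}$$

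$$\kappa_2=c_2,\qquad \kappa_n=1-\frac1n\Big(\frac{1-r}{1+r}\Big)^2\quad(n\ge3). \tag{4}$$

Our answers are the following.

– For isotropic costs, the best constant is exactly $c_n$ (Theorem 8).

– Without isotropy, it lies in $[\kappa_n,c_n]$. In particular, for $n\ge3$, the best constant independent of the contrast is exactly $1-1/n$. In the plane there is no positive constant independent of the contrast.

– In linear elasticity, the best constant is of order $r$ in every dimension (Section 6).

We do not determine the exact constant for non-isotropic costs when $n\ge3$ and the contrast is finite, nor the exact constant in elasticity.

These results are tied to a question about composites. The Wiener bounds place every composite between the harmonic mean $A_-$ and the arithmetic mean $A_+$ of its phases. Knowing only these two matrices, how good a conductor is one sure to be able to build? Theorem 4 gives the exact answer. In particular, one can always reach or exceed

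$$\frac{(n-1)A_++A_-}{n}\quad\text{if } n\ge3,\qquad\text{the geometric mean of $A_+$ and $A_-$ if } n=2.$$

The phases need not commute or be ordered, and they may not be rotated.

The closest earlier results concern special phases or few fields. For isotropic phases, these two means are obtained by applying the polycrystal constructions of Schulgasser [2] and Dykhne [3] to a simple laminate. For two isotropic phases, or two ordered anisotropic ones, the whole set of composites is known [4, 5, 6]. Planar sets stable under homogenization are studied in [7, 8]. For general phases, Raitums [9] and Tartar [10] showed that convexification suffices when there are fewer than $n$ state equations.

For several state equations and many anisotropic phases, the set of composites remains unknown; see [11], and [12] for recent results on the limitations of laminates. Tyburec, Stingl and Ma [13] identify the Voigt model as the convex hull of a Hashin–Shtrikman model for two isotropic elastic phases in the plane.

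We use the Raitums–Tartar lamination, Schulgasser's rearrangement, a differential scheme and the translation method (see [14]). None of these tools is new. To our knowledge, Theorem 4 and the constants in (2) are.

## 2. Setting of the problem

We keep the notation of [1]. Thus $M_s^+$ is the cone of symmetric positive definite matrices. For $0<\alpha<\beta$, $M_s^{\alpha,\beta}$ consists of those between $\alpha I$ and $\beta I$, and $\mathcal M_s^{\alpha,\beta}(\Omega)$ is the corresponding set of measurable fields. The standard facts that we use are stated in Section 7.

A function $\phi:M_s^{\alpha,\beta}\to\mathbb R$ is an *admissible cost* if it is continuous, non-decreasing for the order of quadratic forms, and such that (1) is H-lower semi-continuous for every bounded open $\Omega$. It is *isotropic* if it depends only on the eigenvalues.

A *mixture* $\mu$ is a finite list of phases $A_i\in M_s^+$ with proportions $\theta_i>0$, $\sum\theta_i=1$. Its means are

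$$A_+=\sum\theta_iA_i,\qquad A_-=\Big(\sum\theta_iA_i^{-1}\Big)^{-1}.$$

A *composite* of $\mu$ is a constant H-limit of fields $\sum\chi_i^\varepsilon A_i$, where the $\chi_i^\varepsilon$ are the characteristic functions of a partition and $\chi_i^\varepsilon\overset\star\rightharpoonup\theta_i$. A *laminate* of $\mu$ is a composite obtained by finitely many successive layerings, with total proportions $\theta_i$.

If the phases belong to $M_s^{\alpha,\beta}$, lower semi-continuity of $\Phi$ gives

$$\phi(C)\le\sum\theta_i\phi(A_i)\quad\text{for every composite $C$ of }\mu. \tag{5}$$

For continuous $\phi$, Carathéodory's theorem shows that $\phi^{**}(A)$ is the minimum of the right-hand side of (5) over such mixtures with $A_+=A$.

## 3. Basic properties

Layering $A$ and $B$ in proportions $1-t$ and $t$, with normal $e$, gives

$$L=(1-t)A+tB-t(1-t)\,\frac{(A-B)e\otimes(A-B)e}{(tA+(1-t)B)e\cdot e}. \tag{6}$$

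Equivalently, $L\xi\cdot\xi$ is the minimum of $(1-t)A\xi'\cdot\xi'+tB\xi''\cdot\xi''$ subject to $(1-t)\xi'+t\xi''=\xi$ and $\xi'-\xi''\in\mathbb Re$. Hence $L$ is non-decreasing in $A$ and $B$.

Let $\mathcal L(\mu)$ be the set of $B\in M_s^+$ such that $B\le L$ for some laminate $L$ of $\mu$.

**Lemma 1** (a) The set $\mathcal L(\mu)$ is stable under layering. It contains the segment joining any two of its elements whose difference is singular.

(b) For each hyperplane $H\subset\mathbb R^n$ there is a laminate $L$ of $\mu$ such that $L\xi=A_+\xi$ for all $\xi\in H$.

*Proof:* Layering two laminates of $\mu$ does not change the proportions, so stability follows from the monotonicity of (6). If $(A-B)e=0$, the last term in (6) vanishes. This proves (a).

For (b), which is the Raitums–Tartar argument, choose $e\ne0$ orthogonal to $(A-B)H$. Then the last term in (6) vanishes on $H$. Add the phases one at a time, choosing the normal in this way at each step. □

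The next lemma is a form of the translation method.

**Lemma 2** Let $l$ be a linear form on $\mathbb R^{n\times n}$ and $q$ a quadratic form which is non-negative on singular matrices. Define

$$g(A)=\sup_J\big\{l(J)+q(J)-\operatorname{tr}(J^tA^{-1}J)\big\}\in[0,+\infty].$$

If $A_\varepsilon\xrightarrow HA$ and $g(A_\varepsilon)\le w_\varepsilon$, with $w_\varepsilon\overset\star\rightharpoonup w$ in $L^\infty$, then $g(A)\le w$ a.e.

*Proof:* Let $P_\varepsilon$ be the correctors of Theorem 9(e). Fix a matrix $E$ and put $J_\varepsilon=A_\varepsilon P_\varepsilon E$. Then

$$w_\varepsilon\ge l(J_\varepsilon)+q(J_\varepsilon)-\operatorname{tr}(E^tP_\varepsilon^tA_\varepsilon P_\varepsilon E).$$

Theorems 9(e) and 10 give $w\ge l(AE)+q(AE)-\operatorname{tr}(E^tAE)$ a.e. Take the supremum over rational $E$. □

Call a relatively closed set $K\subset M_s^+$ *stable* if $0<B\le A\in K$ implies $B\in K$, and if H-limits of $K$-valued fields are $K$-valued. We need two applications of Lemma 2.

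First, let $\gamma>0$, $l(J)=2\operatorname{tr}J$ and $q(J)=\gamma\big(|J|^2-(\operatorname{tr}J)^2/(n-1)\big)$. This form is allowed because $(\operatorname{tr}J)^2\le\operatorname{rank}(J)\,|J|^2$. For $A<\gamma^{-1}I$, put $S=A(I-\gamma A)^{-1}$. The minimum of $\operatorname{tr}(J^tS^{-1}J)$ under the constraint $\operatorname{tr}J=t$ is $t^2/\operatorname{tr}S$. Therefore $g$ equals

$$\psi_\gamma(A)=\left(\frac1{\operatorname{tr}\big(A(I-\gamma A)^{-1}\big)}+\frac\gamma{n-1}\right)^{-1}. \tag{7}$$

Thus $\psi_\gamma$ is an admissible isotropic cost whenever $\gamma\beta<1$.

Second, let $n=2$, $\nu\ge0$ and $m>0$. Take $l=0$ and $q(J)=\frac\nu m|J^te_1|^2+\frac2{\sqrt m}\det J$. Then $g(A)=0$ exactly when $S=A^{-1}-\frac\nu me_1\otimes e_1$ is positive definite with $\det S\ge1/m$. Since $S_{22}>0$ and $\det S=(1-\nu A_{11}/m)/\det A$, we conclude that

$$K_{\nu,m}=\{A\in M_s^+:\det A+\nu A_{11}\le m\}\quad\text{is stable.} \tag{8}$$

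Stable sets give rise to costs. The proof is a relaxation argument in the spirit of Cabib and Dal Maso [15].

**Lemma 3** If $K$ is stable and contains $\alpha I$, there is an admissible cost $\phi\ge0$ whose zero set is $K\cap M_s^{\alpha,\beta}$. It can be taken isotropic if $K$ is invariant under orthogonal changes of basis.

*Proof:* Let $d$ be the distance to $K\cap M_s^{\alpha,2\beta}$ in operator norm. For $A\in\mathcal M_s^{\alpha,\beta}(U)$, define

$$R(A,U)=\inf\Big\{\liminf\int_Ud(C_\varepsilon)\,dx:\ C_\varepsilon\in\mathcal M_s^{\alpha,2\beta}(U),\ C_\varepsilon\xrightarrow HC\ge A\Big\}.$$

By Theorem 9(a,b) and a diagonal argument, the infimum is attained and $R(\cdot,U)$ is H-lower semi-continuous.

Put $\phi(B)=R(B,Q)$, where $Q$ is the unit cube centred at the origin. Clearly $\phi$ is non-decreasing and $0\le\phi\le d$. Replacing $C_\varepsilon$ by $(1-t)C_\varepsilon+2t\beta I$ changes $d$ by at most $2t\beta$. By Theorem 9(b), the H-limit of any convergent subsequence of the new fields is at least $B+t\beta I$. Hence $\phi$ is Lipschitz.

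We claim that $R(A,U)=\int_U\phi(A)$. Suppose that $A$ is constant on each of finitely many disjoint cubes parallel to $Q$, and equals $\alpha I$ elsewhere. Pasting rescaled optimal sequences gives $R(A,U)\le\int_U\phi(A)$. These fields are dense in $L^1$, so the inequality extends to all $A$ by Theorem 9(c).

Conversely, take an optimal sequence $C_\varepsilon\xrightarrow HC\ge A$ with $d(C_\varepsilon)\overset\star\rightharpoonup w$ and $\int_Uw=R(A,U)$. Let $x$ be a Lebesgue point of $C$ and $w$. A diagonal sequence of the fields $y\mapsto C_\varepsilon(x+hy)$, $h\to0$, H-converges on $Q$ to $C(x)$, and the integrals of $d$ along it tend to $w(x)$. Thus $\phi(A(x))\le w(x)$ a.e.

The claim follows, and $\phi$ is admissible. Applying the claim to rotated cubes gives the assertion on isotropy.

Finally, if $\phi(B)=0$, an optimal sequence can be changed by $o(1)$ in $L^1$ so as to take values in $K\cap M_s^{\alpha,2\beta}$. Its H-limit $C\ge B$ is unchanged. Stability gives $B\in K$. □

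## 4. A converse of the Wiener bounds

The degenerate case is immediate. If $A_+-A_-$ is singular, apply Lemma 1(b) to $H=u^\perp$, with $u$ outside the range of $A_+-A_-$. By symmetry, $A_+-L=t\,u\otimes u$. The Wiener bounds $0\le A_+-L\le A_+-A_-$ force $t=0$, so $A_+$ itself is a laminate. The remaining case is the following.

**Theorem 4** Let $0<A_-<A_+$ and $A_-\le B\le A_+$. Put $D=A_+-A_-$ and $X=D^{-1}(A_+-B)$, and let $\rho$ be the smallest eigenvalue of $A_+^{-1}D$. The following are equivalent.

(i) Every mixture with means $A_-,A_+$ has a laminate $L\ge B$.

(ii) Every two-phase mixture with means $A_-,A_+$ has a composite $C\ge B$.

(iii) $\operatorname{tr}X\ge1$ if $n\ge3$, and $\operatorname{tr}X\ge1+\rho\det X$ if $n=2$.

*Proof:* A linear change of variables acts on all matrices by a congruence and preserves the three statements. We may therefore assume that

$$D=I,\qquad A_+=\operatorname{diag}(p_1,\dots,p_n),\qquad p_1\ge\dots\ge p_n>1.$$

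Then $B=A_+-X$, with $X$ symmetric and $0\le X\le I$, and $\rho=1/p_1$. Obviously (i) implies (ii).

*(iii) implies (i).* Fix a mixture $\mu$ and a unit vector $u$. Lemma 1(b) gives a laminate $A_+-t\,u\otimes u$, and the Wiener bounds give $0\le t\le1$. Hence

$$A_+-u\otimes u\in\mathcal L(\mu)\quad\text{for every unit vector }u. \tag{9}$$

Let $n\ge3$. Dividing $X$ by its trace only increases $B$, so we may assume $\operatorname{tr}X=1$. Let $u_1,\dots,u_n$ be an orthonormal eigenbasis of $X$. Consider the set $T$ of probability vectors $m$ for which $A_+-\sum m_ju_j\otimes u_j\in\mathcal L(\mu)$.

By (9), $T$ contains the vertices of the simplex. By Lemma 1(a), it contains the segment between any two of its points that have a coordinate in common. So it contains every facet $\{m_j=0\}$. An arbitrary $m$ lies on the segment between

$$(m_1+m_2,0,m_3,\dots,m_n)\quad\text{and}\quad(0,m_1+m_2,m_3,\dots,m_n),$$

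and these two points share their third coordinate. Thus $T$ is the whole simplex, and $B\in\mathcal L(\mu)$.

Let $n=2$. After multiplying $X$ by a number in $(0,1]$, we may assume $\operatorname{tr}X=1+\rho\det X$. For symmetric $X$ with $X_{11}<p_1$, introduce the invertible change of coordinates

$$Y=X+\frac{Xe_1\otimes Xe_1}{p_1-X_{11}},\qquad X=Y-\frac{Ye_1\otimes Ye_1}{p_1+Y_{11}}.$$

In terms of $B=A_+-X$,

$$Y_{11}=\frac{p_1^2}{B_{11}}-p_1,\qquad Y_{12}=-p_1\frac{B_{12}}{B_{11}},\qquad Y_{22}=p_2-\Big(B_{22}-\frac{B_{12}^2}{B_{11}}\Big).$$

By Theorem 11, layering with normal $e_1$ averages $Y$. Moreover,

$$(1-\rho)Y_{11}+Y_{22}-1=\frac{p_1}{p_1-X_{11}}\,\big(\operatorname{tr}X-\rho\det X-1\big). \tag{10}$$

Our matrix $Y$ is positive semi-definite and lies on the plane $(1-\rho)Y_{11}+Y_{22}=1$. By its spectral decomposition, it is a convex combination of at most two positive semi-definite rank-one matrices on this plane. For each of these, the corresponding $X$ is positive semi-definite of rank one, and has trace $1$ by (10). Thus $B$ is obtained by layering at most two of the matrices (9), and $B\in\mathcal L(\mu)$.

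*(ii) implies (iii).* For $p>1$ and $0<\theta<1$, let $d$ be either root of

$$\theta(1-\theta)d^2=p+(1-2\theta)d,$$

and put $a=p+(1-\theta)d$, $a'=p-\theta d$. Then

$$\theta a+(1-\theta)a'=p,\qquad \theta a'+(1-\theta)a=\theta(1-\theta)d^2,\qquad aa'=(p-1)\theta(1-\theta)d^2.$$

So $a$ and $a'$ are positive. With weights $\theta$ and $1-\theta$, they have arithmetic mean $p$ and harmonic mean $p-1$. As $\theta\to0$,

$$(\theta a,a')\to(1,p-1)\ \text{ for the positive root},\qquad (a/\theta,a')\to(p(p-1),p)\ \text{ for the negative root}.$$

Choosing a root for each $p_j$ gives diagonal phases $A_1,A_2$, in proportions $\theta,1-\theta$, with means exactly $A_-$ and $A_+$.

If $n\ge3$, choose only positive roots. Then $\theta A_1\to I$ and $A_2\to A_-$. Put $\gamma=(1-\theta)/\lambda_{\max}(A_1)$, so that $\gamma/\theta\to1$. For small $\theta$, both phases are smaller than $\gamma^{-1}I$. Since $\psi_\gamma\le(n-1)/\gamma$, (ii) and (5) give

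$$\psi_\gamma(B)\le\frac{\theta(n-1)}\gamma+(1-\theta)\psi_\gamma(A_2).$$

As $\gamma\to0$, $\psi_\gamma$ tends to the trace, uniformly on compact subsets of $M_s^+$. Hence $\operatorname{tr}B\le n-1+\operatorname{tr}A_-$, which is $\operatorname{tr}X\ge1$.

If $n=2$, choose the negative root for $p_1$ and the positive root for $p_2$, and put $\nu=p_1-p_2$. For both phases, $\det A_i+\nu(A_i)_{11}\to p_1(p_1-1)$. By (ii) and (8),

$$p_1(p_1-1)\ge\det B+\nu B_{11}=p_1^2-p_1\operatorname{tr}X+\det X.$$

This is (iii). □

Write $A_+\#A_-=A_+^{1/2}\big(A_+^{-1/2}A_-A_+^{-1/2}\big)^{1/2}A_+^{1/2}$ for the geometric mean.

**Corollary 5** Every mixture has a laminate $L\le A_+$ such that

$$L\ge\frac{(n-1)A_++A_-}n\quad(n\ge3),\qquad L\ge A_+\#A_-\quad(n=2).$$

If the phases belong to $M_s^{\alpha,\beta}$, then $L\ge\kappa_nA_+$.

*Proof:* If $A_+-A_-$ is singular, take $L=A_+$. Otherwise apply Theorem 4. For $n\ge3$, take $X=I/n$.

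For $n=2$, let $s_1^2\ge s_2^2$ be the eigenvalues of $A_+^{-1}A_-$, with $s_j>0$. Then $\rho=1-s_1^2$. For $B=A_+\#A_-$, the eigenvalues of $X$ are $1/(1+s_j)$. Condition (iii) becomes

$$2+s_1+s_2\ge(1+s_1)(1+s_2)+1-s_1^2,$$

that is, $s_1\ge s_2$.

Finally, averaging the inequalities $A_i+\alpha\beta A_i^{-1}\le(\alpha+\beta)I$ yields Kantorovich's inequality

$$\alpha\beta A_-^{-1}\le(\alpha+\beta)I-A_+\le\tfrac14(\alpha+\beta)^2A_+^{-1},\qquad\text{so}\qquad A_-\ge\frac{4r}{(1+r)^2}A_+. \tag{11}$$

Inserting (11) into the two means gives $L\ge\kappa_nA_+$. □

For $n\ge3$, Theorem 4 also shows that the weight $(n-1)/n$ cannot be increased, for any prescribed pair $A_-<A_+$.

## 5. Convexity of $\phi$ up to a dilation

The first statement requires neither isotropy nor monotonicity.

**Theorem 6** Let $\phi$ be continuous on $M_s^{\alpha,\beta}$, with $\Phi$ H-lower semi-continuous. For every $A\in M_s^{\alpha,\beta}$ there is $L\in M_s^{\alpha,\beta}$ such that

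$$\kappa_nA\le L\le A,\qquad\phi(L)\le\phi^{**}(A).$$

In particular, every admissible cost satisfies (2) with $c=\kappa_n$.

*Proof:* Apply Corollary 5 and (5) to a mixture realizing $\phi^{**}(A)$. □

Isotropy gives a better estimate when $n\ge3$. For $\alpha\le x\le s$, set

$$F_s(x)=\frac{s\,((n-1)x+\alpha)}{ns+\alpha-x}=x-\frac{(x-\alpha)(s-x)}{ns+\alpha-x}. \tag{12}$$

This is the Hashin–Shtrikman upper bound [16] for the isotropic phases $\alpha,s$ with arithmetic mean $x$. Note that $\alpha\le F_s(x)\le x$ and $F_s(s)=s$, and that $F_s(x)$ is non-increasing in $s$.

**Theorem 7** Let $n\ge3$ and let $\phi$ be an admissible isotropic cost. If $A\in M_s^{\alpha,\beta}$ has smallest eigenvalue $x$, then

$$\phi\big(A-(x-F_\beta(x))I\big)\le\phi^{**}(A)\le\phi(A).$$

*Proof:* Put $f(y)=\phi(\operatorname{diag}y)$. Call $y$ *ordered* if $y_1\ge\dots\ge y_n$. Let $S_k(y)$ be the sum of the $k$ largest entries of $y$. As usual, $y\prec z$ means that $S_k(y)\le S_k(z)$ for all $k$, with equality for $k=n$.

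*Step 1: $y\prec z$ implies $f(y)\le f(z)$.* Let $z'$ be obtained from $z$ by exchanging two entries. Since $n\ge3$, the matrix $\operatorname{diag}(z-z')$ is singular. By (5), (6) and isotropy, $f((1-t)z+tz')\le f(z)$. Every $y\prec z$ is reached by finitely many such operations [17].

*Step 2: reduction to ordered diagonal phases.* Take a mixture realizing $\phi^{**}(A)$. Let $\lambda$ and $b^i$ be the ordered eigenvalues of $A$ and $A_i$. Ky Fan's inequality [17] gives $\lambda\prec\sum\theta_ib^i$.

Among the ordered vectors $z^i\prec b^i$ such that $\lambda\prec y:=\sum\theta_iz^i$, choose a family minimizing $\sum_kS_k(y)$. We claim that $y=\lambda$. Otherwise, let $k<n$ be the largest index at which $S_k(y)-S_k(\lambda)$ attains its positive maximum. Then

$$y_k\ge\lambda_k\ge\lambda_{k+1}>y_{k+1},$$

so $z^i_k>z^i_{k+1}$ for some $i$. Moving a small amount from the first of these entries to the second preserves the constraints and lowers $S_k(y)$ alone. This contradicts minimality.

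By Step 1, we now have

$$\lambda=\sum\theta_iz^i,\qquad\sum\theta_if(z^i)\le\phi^{**}(A). \tag{13}$$

*Step 3: adding one phase.* Write $\mathbf 1=(1,\dots,1)$. For ordered $y$, let $[y;a]=y-(y_n-a)\mathbf 1$ be the translate of $y$ whose last entry is $a$. Let $y,z\in[\alpha,\beta]^n$ be ordered, with $y_n\le s:=z_n$. We show that, for $0<p<1$ and $\bar y=py+(1-p)z$,

$$f\big([\bar y;F_s(\bar y_n)]\big)\le p\,f\big([y;F_s(y_n)]\big)+(1-p)f(z). \tag{14}$$

Let $\alpha\le a\le y_n$. Layer $\operatorname{diag}[y;a]$ and $\operatorname{diag}z$ in proportions $1-t$ and $t$, with normal $e_n$. By (6), the result is $\operatorname{diag}(v-\eta e_n)$, where

$$v=(1-t)[y;a]+tz,\qquad\eta=\frac{t(1-t)(s-a)^2}{ta+(1-t)s}.$$

Since $v$ is ordered, $v-\frac\eta n\mathbf 1\prec v-\eta e_n$. Step 1 and (5) therefore give

$$f\big([(1-t)y+tz;a']\big)\le(1-t)f([y;a])+tf(z),\qquad a'=(1-t)a+ts-\frac\eta n.$$

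We have $a\le a'\le(1-t)y_n+ts$, so the operation can be repeated. In the variable $u=s-a\in[0,s-\alpha]$, it reads

$$u'=(1-t)u+\frac{t(1-t)u^2}{n(s-tu)}=u+t\Big(-u+\frac{u^2}{ns}\Big)+O(t^2),$$

with a uniform remainder.

Start from $a=F_s(y_n)$ and repeat the operation $j$ times, with $(1-t)^j=p$. The resulting vector has the form $[\bar y;a_j]$, and its cost is at most the right-hand side of (14). By the convergence of Euler's method, $s-a_j$ tends, as $j\to\infty$, to the value at time $\tau=-\log p$ of the solution of

$$\dot u=-u+\frac{u^2}{ns},\qquad u(0)=s-F_s(y_n).$$

If $y_n=s$, this solution is zero and $a_j=s=F_s(\bar y_n)$. Otherwise, $1/u-1/(ns)$ is proportional to $e^\tau$. On the other hand, (12) gives, for $\alpha\le\zeta<s$,

$$\frac1{s-F_s(\zeta)}-\frac1{ns}=\frac{(n-1)s+\alpha}{ns\,(s-\zeta)}.$$

Since $s-\bar y_n=p(s-y_n)$, it follows that $a_j\to F_s(\bar y_n)$. Continuity of $f$ proves (14).

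*Step 4: induction.* Number the phases in (13) so that $s_i=z^i_n$ is non-decreasing. Let $y^m$ and $f_m$ be the weighted averages of $z^i$ and $f(z^i)$ over $i\le m$. We claim that

$$f\big([y^m;F_{s_m}(y^m_n)]\big)\le f_m.$$

For $m=1$ this is an equality. If it holds for $m$, it remains true with $F_{s_{m+1}}$ in place of $F_{s_m}$, because $f$ is non-decreasing. Then (14) gives the claim for $m+1$.

After the last phase, replace $F_{s_m}$ by $F_\beta$ in the same way and use (13). □

**Theorem 8** The largest $c\le1$ for which (2) holds for all admissible isotropic costs is $c_n$. For all admissible costs, the largest such constant lies in $[\kappa_n,c_n]$.

*Proof for $n\ge3$:* With $\zeta=x/\beta$, formula (12) gives

$$\frac{F_\beta(x)}x=\frac1{n+r}\left(\frac r\zeta+\frac{n(n-1+r)}{n+r-\zeta}\right).$$

This function is strictly convex on $(0,n+r)$ and equals $1$ at $\zeta=r$ and $\zeta=1$. Its minimum is therefore attained at some $x_0\in(\alpha,\beta)$. By the Cauchy–Schwarz inequality, the minimum equals $c_n$.

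If $x$ is the smallest eigenvalue of $A$, it follows that $(x-F_\beta(x))I\le(1-c_n)A$. Theorem 7 and monotonicity prove (2) with $c=c_n$.

For optimality, use (7). As $\gamma\nearrow1/\beta$,

$$\psi_\gamma(aI)=\frac{n(n-1)a}{n-1+\gamma a}\longrightarrow w(a):=\frac{n(n-1)\beta a}{(n-1)\beta+a}.$$

The function $w$ is strictly increasing and is affine in $1/((n-1)\beta+a)$. Also,

$$\frac1{(n-1)\beta+F_\beta(x)}=\frac{n\beta+\alpha-x}{n\beta\,((n-1)\beta+\alpha)}$$

is affine in $x$. Writing $x_0=(1-\theta)\alpha+\theta\beta$, we obtain

$$w(c_nx_0)=w(F_\beta(x_0))=(1-\theta)w(\alpha)+\theta w(\beta).$$

If $c_n<c\le1$ and $\gamma$ is close enough to $1/\beta$, then

$$\psi_\gamma(cx_0I)>(1-\theta)\psi_\gamma(\alpha I)+\theta\psi_\gamma(\beta I)\ge\psi_\gamma^{**}(x_0I).$$

So (2) fails. The lower bound without isotropy is Theorem 6.

*Proof for $n=2$:* Theorem 6 gives (2) with $c=c_2$. By (8) and Lemma 3, there is an admissible isotropic cost $\phi\ge0$ which vanishes exactly where $\det A\le\alpha\beta$. It vanishes at $\operatorname{diag}(\alpha,\beta)$ and $\operatorname{diag}(\beta,\alpha)$, so $\phi^{**}(\frac{\alpha+\beta}2I)=0$. But $\phi(c\frac{\alpha+\beta}2I)>0$ whenever $c_2<c\le1$. □

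## 6. Examples

**1. A non-convex cost.** The analytic isotropic cost $\psi_\gamma$ is strictly concave along the multiples of $I$. By Theorem 1 of [1], its integral is not weak-$*$ lower semi-continuous, so it is an example of the kind requested there. It is essentially the third example of [1], with the weak phase replaced by void. What Theorem 8 adds is that, for $n\ge3$, this family is extremal among all admissible isotropic costs.

Adding a large constant to a cost makes it subadditive wherever $A$, $B$ and $A+B$ belong to $M_s^{\alpha,\beta}$, and does not affect (2). Imposing subadditivity on $M_s^{\alpha,\beta}$ therefore leaves the best constants unchanged.

**2. The error of convexification in design.** Fix materials $A_1,\dots,A_N\in M_s^{\alpha,\beta}$ and the volume available of each, the volumes adding up to $|\Omega|$. Let $\mathcal J$ be the sum, or the maximum, of the compliances of any finite number of loads, under homogeneous Dirichlet conditions.

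Let $m$ be the infimum of $\mathcal J$ over partitions of $\Omega$ with these volumes. Let $m_{\rm cv}$ be the infimum in the convex problem where $A=\sum\theta_i(x)A_i$ and the integrals of the proportions $\theta_i$ are the same volumes. Then

$$m_{\rm cv}\le m\le m_{\rm cv}/\kappa_n.$$

The first inequality is obvious. For the second, recall that $\mathcal J$ is H-continuous, non-increasing and homogeneous of degree $-1$. Average the $\theta_i$ over the cells of a fine grid. This preserves the volumes and changes $\mathcal J$ arbitrarily little.

In each cell, use the laminate of Corollary 5, which multiplies $\mathcal J$ by at most $1/\kappa_n$. Approximate these laminates by partitions, and correct the volumes on sets of vanishing measure, using Theorem 9(c).

In three dimensions this gives $m\le\frac32m_{\rm cv}$, independently of the materials, their contrast and the number of loads.

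**3. Elasticity.** Let $C$ now be an elasticity tensor, acting on symmetric matrices, with $\alpha\,\mathrm{Id}\le C\le\beta\,\mathrm{Id}$. Isotropy of a cost means invariance under orthogonal changes of basis. With or without isotropy, the best constant $c$ in (2) satisfies

$$\frac{4r}{(1+r)^2}\le c\le k_n\,r,$$

where $k_n$ depends only on $n$. The lower bound follows from (5) and (11), since every composite dominates the harmonic mean.

For the upper bound, note that the proofs of Lemmas 2 and 3 apply to elasticity, with a symmetric stress $\sigma$ in place of $J$. The form $q(\sigma)=(n-1)|\sigma|^2-(\operatorname{tr}\sigma)^2$ is non-negative on singular stresses.

Since $q(I)<0$, we can fix a unit symmetric matrix $s$, not a multiple of $I$, with $q(s)<0$. Maximizing $q$ over the component along $s$ gives a constant $h\ge n-1$ such that

$$q(\sigma)\le h\,|\sigma-(\sigma:s)s|^2\quad\text{for all }\sigma.$$

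The set

$$K=\{C:\ C^{-1}\sigma:\sigma\ge q(\sigma)/(h\alpha)\ \text{ for all }\sigma\}$$

is stable by Lemma 2, and is invariant under orthogonal changes of basis. It contains $C_s=\alpha\,\mathrm{Id}+(\beta-\alpha)s\otimes s$ and all its rotations. Let $\phi$ be the isotropic cost given by Lemma 3.

Both the trace and the deviatoric part of $s$ are non-zero. Hence the average $\bar C$ of the rotations of $C_s$ satisfies $\bar C\ge\delta\beta\,\mathrm{Id}$, for some $\delta\in(0,1]$ depending only on $s$. Moreover, $\phi^{**}(\bar C)=0$.

Testing with a traceless $\sigma$ shows that $t\,\mathrm{Id}\in K$ requires $t\le h\alpha/(n-1)$. Thus (2) fails for $A=\bar C$ and $B=c\delta\beta\,\mathrm{Id}$ as soon as $hr/((n-1)\delta)<c\le1$.

As $r\to0$, the best constant is therefore of order $1$ for conduction with $n\ge3$, of order $r^{1/2}$ for conduction in the plane, and of order $r$ in elasticity.

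## 7. Recall on H-convergence and laminates

We write $A_\varepsilon\xrightarrow HA$ when, for every $f\in H^{-1}(\Omega)$, the solutions $u_\varepsilon\in H^1_0(\Omega)$ of $-\operatorname{div}(A_\varepsilon\nabla u_\varepsilon)=f$ converge weakly to the solution associated with $A$. The following results are classical; see [10, 18, 19]. Theorems 9 and 10 also hold in linear elasticity, with symmetrized gradients and symmetric stresses.

**Theorem 9** (a) H-convergence makes $\mathcal M_s^{\alpha,\beta}(\Omega)$ a compact metrizable space. It passes to open subsets and commutes with affine changes of variables.

(b) Suppose that $A_\varepsilon\xrightarrow HA$, $A'_\varepsilon\xrightarrow HA'$ and $A'_\varepsilon\ge(1-t)A_\varepsilon+tC$, with $t\in[0,1]$ and $C\ge0$ constant. Then $A'\ge(1-t)A+tC$.

(c) If $A_\varepsilon,A'_\varepsilon\in\mathcal M_s^{\alpha,\beta}(\Omega)$, $A_\varepsilon\xrightarrow HA$ and $A'_\varepsilon-A_\varepsilon\to0$ in $L^1$, then $A'_\varepsilon\xrightarrow HA$.

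(d) (Wiener bounds) Every composite $C$ of a mixture satisfies $A_-\le C\le A_+$.

(e) If $A_\varepsilon\xrightarrow HA$, there are matrix fields $P_\varepsilon\rightharpoonup I$ in $L^2$, whose columns are gradients, with the following properties: $A_\varepsilon P_\varepsilon\rightharpoonup A$ in $L^2$; the columns of $A_\varepsilon P_\varepsilon$ have divergences precompact in $H^{-1}_{\rm loc}$; and $P_\varepsilon^tA_\varepsilon P_\varepsilon\to A$ in distributions.

**Theorem 10** [19] Let $J_\varepsilon\rightharpoonup J$ in $L^2$, and suppose that the divergences of the columns are precompact in $H^{-1}_{\rm loc}$. If the quadratic form $q$ is non-negative on singular matrices, then

$$\liminf\int\zeta^2q(J_\varepsilon)\,dx\ge\int\zeta^2q(J)\,dx\quad\text{for all }\zeta\in C_c^\infty(\Omega).$$

**Theorem 11** [10, 18] Layering with normal $e_1$ averages the quantities

$$\frac1{A_{11}},\qquad\frac{A_{i1}}{A_{11}},\qquad A_{ij}-\frac{A_{i1}A_{1j}}{A_{11}}\qquad(i,j\ne1).$$

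This is equivalent to (6). Finitely many successive layerings produce a composite in the sense of Section 2.
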